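\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\Eff}{Eff}

\title[Genericity of total well-posedness]{Genericity of totally well-posed convex vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
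\keywords{vector optimization, well-posedness, scalarization, Baire category, nearly uniformly convex space}
\subjclass[2020]{90C29, 49K40, 46B20, 54E52}

\begin{document}

\begin{abstract}
We study the problem of minimizing $y$ subject to $(x,y)\in K$, where $K$ is a bounded closed convex subset of $X\times Y$, $X$ is a Banach space and $Y$ is a separable ordered Banach space. We call the problem totally well-posed if all its linear scalarizations are Tykhonov well-posed. For ordering cones with a bounded base we determine the size of the set of such problems, in the Hausdorff metric on the sets $K$. It is residual if $Y$ has an equivalent nearly uniformly convex norm, or if $X$ and $Y$ are both reflexive. It is dense but meager in the remaining cases with $Y$ reflexive, and it is nowhere dense if $Y$ is not reflexive. The first statement holds for all cones and the last for all normal cones. If $Y$ is superreflexive and the cone has a bounded base and nonempty interior, the typical problem is also globally well-posed, whatever $X$ is. For single-valued convex objectives with values in $C(\Omega)$, bounded on bounded sets, total well-posedness is generic exactly when $\Omega$ is finite or $X$ is reflexive.
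\end{abstract}

\maketitle

\section{Introduction}

A scalar minimization problem is Tykhonov well-posed when it has a unique solution to which all minimizing sequences converge \cite{dz}. In infinite dimensions a convex problem need not have this property, or even a solution. Nevertheless, in every Banach space most convex problems, in the sense of Baire category, are well-posed (see e.g.\ \cite{lucchetti}). Thus the scalar theory needs no geometric assumption on the space.

For vector problems there are pointwise notions of well-posedness, which concern one efficient point, and global notions, which concern the whole efficient set (see \cite{bednarczuk,mmr}). Rocca \cite{rocca} proved that a typical cone-convex function between Banach spaces, for an ordering cone with nonempty interior, has \emph{at least one} efficient point at which it is well-posed in the sense of Dentcheva and Helbig \cite{dh}. The proof fixes one linear scalarization and makes it well-posed. However, solving a vector problem means finding all its trade-offs, and the choice of a single weight discards them. One would like to know whether the typical problem has a well-posed solution for \emph{every} weight.

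Since there are uncountably many weights, this does not follow from the scalar theory. The related results known to us use compactness, as in the generic stability theorem of Yu \cite{yu} and in the theorem of Reich and Zaslavski \cite{rz} on compact families of nearest point problems, or they let the perturbation depend on the parameter, as in parametric variational principles \cite{dp}. Here one perturbation has to serve a family of problems which is not norm compact.

We answer the question for convex problems in which objective and constraints are perturbed together. Such a problem is described by a bounded closed convex set $K\subseteq X\times Y$, where $X$ is the decision space and $Y$ is the objective space, assumed separable. We call it totally well-posed when all its linear scalarizations are Tykhonov well-posed. If the ordering cone has nonempty interior, this implies that the whole efficient frontier is attained and that the problem is well-posed in the sense of \cite{dh} at each efficient point. For cones with a bounded base, the totally well-posed problems form a set which is
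\begin{itemize}
\item[1.] residual, if $Y$ has an equivalent nearly uniformly convex norm or if $X$ and $Y$ are both reflexive;
\item[2.] dense but meager, in all the other cases in which $Y$ is reflexive;
\item[3.] nowhere dense, if $Y$ is not reflexive.
\end{itemize}
The same holds if we only ask that all scalarizations have a solution. So, unlike in the scalar theory, the answer depends on the spaces, and density does not imply genericity. For a nonreflexive decision space, density is governed by reflexivity of $Y$, while genericity is governed by the Szlenk index of $Y^*$. Statement 1 holds for every cone, and statement 3 for every normal cone. In particular, problems with values in $L_p[0,1]$, $1<p<\infty$, are typically totally well-posed over any decision space.

We add two results. The first is generic global well-posedness over any decision space, when $Y$ is superreflexive and the cone has a bounded base and nonempty interior. The second concerns single-valued functions, with only the objective perturbed as in \cite{rocca}. There we obtain a complete answer for functions bounded on bounded sets with values in a Banach lattice $C(\Omega)$. We do not settle the single-valued question for other ordered spaces, such as Hilbert spaces.

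The paper is organized as follows. Section \ref{prel} fixes the notation and lists the known results that we use. Section \ref{wp} introduces the well-posedness notions. Section \ref{density} deals with density, and Section \ref{generic} with genericity; the classification is Theorem \ref{main}. Sections \ref{global} and \ref{functions} treat global well-posedness and single-valued functions.

\section{Preliminaries}\label{prel}

Let $X$ and $Y\ne\{0\}$ be real Banach spaces. Except in Section \ref{functions}, $Y$ is \emph{separable}. The product $X\times Y$ has the maximum norm and the projections $\pi_X,\pi_Y$. In any space, $B$ is the closed unit ball and $B(u,r)=u+rB$.

The space $Y$ is ordered by a closed convex pointed cone $C$, with positive polar cone
\[
C^*=\{\xi\in Y^*:\ip{\xi}{c}\ge0\ \ \forall c\in C\}.
\]
The cone $C$ is normal if and only if $C^*-C^*=Y^*$, and then every bounded sequence in $Y^*$ is a difference of two bounded sequences in $C^*$. It has a bounded base if and only if $\rint C^*\neq\emptyset$, and in this case it is normal (see e.g.\ \cite{jameson}).

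Let $\KK$ be the family of nonempty bounded closed convex subsets of $X\times Y$. It is complete in the Hausdorff distance $d_H$. We identify $K\in\KK$ with the vector problem
\begin{equation}\tag{$K$}
\min y,\qquad (x,y)\in K,
\end{equation}
and we let $P(K)$ be the closure of the set of values $\pi_Y(K)$. A point $\bar y$ of a set $P\subseteq Y$ is minimal if $P\cap(\bar y-C)=\{\bar y\}$. When $\rint C\ne\emptyset$, it is weakly minimal if $P\cap(\bar y-\rint C)=\emptyset$. A point $(\bar x,\bar y)\in K$ is (weakly) efficient if $\bar y$ is (weakly) minimal in $\pi_Y(K)$. We write $\Eff(K)\subseteq X$ for the set of first components of efficient points.

This form covers convex set-valued objectives with bounded closed graph. It also covers the minimization of a bounded continuous $C$-convex function $f$ over a bounded closed convex set. Indeed, the closed convex hull $K$ of the graph of $f$ lies between the graph and the epigraph, so it has the same efficient solutions as $f$.

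A set is residual if it contains a dense $G_\delta$ set, and a property is \emph{typical} if it holds on a residual set. We use two criteria \cite[Section 8]{kechris}. First, a set $\mathcal M$ is residual if every nonempty open set has a nonempty open subset in which $\mathcal M$ is residual. Second, in the Banach--Mazur game two players alternately choose nonempty open sets $\VV_1\supseteq\WW_1\supseteq\VV_2\supseteq\cdots$. If the second player can force $\bigcap_n\WW_n\subseteq\mathcal M$, then $\mathcal M$ is residual.

For a convex function $N$ put
\[
\Delta_N(z,z')=\tfrac12N(z)+\tfrac12N(z')-N\big(\tfrac{z+z'}2\big).
\]
A norm with square $N$ is locally uniformly rotund (LUR) if $\Delta_N(z,z_n)\to0$ implies $z_n\to z$. Separable spaces and reflexive spaces have equivalent LUR norms. Superreflexive spaces have equivalent uniformly convex norms, and equivalent norms with uniformly convex dual norm \cite{dgz}.

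\begin{definition}\cite{huff}
A norm is \emph{nearly uniformly convex} (NUC) if for every $\varepsilon>0$ there is $\delta>0$ such that every $\varepsilon$-separated sequence in $B$ has a convex combination of norm at most $1-\delta$.
\end{definition}

Uniformly convex norms and norms on finite-dimensional spaces are NUC, and a space with a NUC norm is reflexive \cite{huff}.

For $\varepsilon>0$ put $D_0=B\subseteq Y$. Let $D_{k+1}$ be the set of weak limits $y$ of sequences $y_n\in D_k$ such that $\|y_n-y\|\ge\varepsilon$ for all $n$. We say that $Y$ \emph{has high trees} if, for some $\varepsilon>0$, all the sets $D_k$ are nonempty. For separable reflexive $Y$ the weak topology of $B$ is metrizable, so this means that the Szlenk index of $Y^*$ exceeds $\omega$. The renorming theorem of Knaust, Odell and Schlumprecht, together with Huff's characterization of NUC norms, then reads as follows.

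\begin{theorem}\cite{kos,huff}\label{kos}
A separable reflexive space has an equivalent NUC norm if and only if it does not have high trees.
\end{theorem}

\begin{proposition}\cite{james}\label{james}
If $X$ is not reflexive, every ball of $X$ contains nonempty convex sets $A_1\supseteq A_2\supseteq\cdots$ such that, for some $d>0$, the functions $\varphi_k=\dist(\cdot,A_k)$ satisfy $\sup_k\varphi_k(x)\ge d$ for all $x\in X$.
\end{proposition}

Indeed, by \cite{james} there is a sequence $(a_j)$ in $B$ such that $\conv\{a_j:j<k\}$ and $A_k=\conv\{a_j:j\ge k\}$ are at distance at least $1/2$ for all $k\ge2$. For the unit ball one can therefore take $d=1/4$. Note that the $\varphi_k$ are convex, $1$-Lipschitz and increasing in $k$.

\begin{theorem}[Simons' inequality \cite{simons}]\label{simons}
Let $(h_n)$ be a uniformly bounded sequence of real functions on a set. Assume that $\sum_n\lambda_nh_n$ attains its supremum whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
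\[
\sup\,\limsup_n h_n\ \ge\ \inf\{\sup h:h\in\conv\{h_n\}\}.
\]
\end{theorem}

\section{Well-posedness for scalarized and vector problems}\label{wp}

\subsection{Scalarized problems}
For $K\in\KK$ and $\xi\in Y^*\setminus\{0\}$ consider the problem
\begin{equation}\tag{$K,\xi$}
\min\ip{\xi}{y},\qquad(x,y)\in K.
\end{equation}
Let $v_K(\xi)$ be its infimum, and for $r>0$ define the slices
\begin{align*}
S(K,\xi,r)&=\{(x,y)\in K:\ip{\xi}{y}\le v_K(\xi)+r\},\\
T(K,\xi,r)&=\{y\in P(K):\ip{\xi}{y}\le v_K(\xi)+r\}.
\end{align*}
The set $T(K,\xi,r)$ lies in the closure of $\pi_YS(K,\xi,2r)$. Problem $(K,\xi)$ is Tykhonov well-posed (T-wp) if and only if $\diam S(K,\xi,r)\to0$ as $r\to0$ \cite{dz}.

\begin{lemma}\label{slices}
Let $K,L\in\KK$, $K\subseteq RB$, $\|\xi\|=\|\eta\|=1$, $r>0$ and $0<\lambda<1$.
\begin{itemize}
\item[1.] If $d_H(K,L)<\tau$, then $|v_K(\xi)-v_L(\xi)|<\tau$, and each point of $S(L,\xi,r)$ is within $\tau$ of a point of $S(K,\xi,r+2\tau)$.
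\item[2.] $S(K,\xi,r)\subseteq S(K,\eta,r+2R\|\xi-\eta\|)$.
\item[3.] If $K=\cconv A$, each point of $S(K,\xi,\lambda r)$ is at distance at most $2R\lambda$ from $\conv(A\cap S(K,\xi,r))$.
\item[4.] Each point of $S(K,\xi,r)$ is at distance at most $2R\lambda$ from $S(K,\xi,(1-\lambda)r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Statements 1 and 2 follow from the definitions. For 3, approximate the point by convex combinations of points of $A$. The weight they give to $A\setminus S(K,\xi,r)$ is at most $\lambda+o(1)$. Remove these points and renormalize. For 4, take $\lambda'\in(\lambda,1)$ and mix the point, with weights $1-\lambda'$ and $\lambda'$, with a point of $S(K,\xi,(\lambda'-\lambda)r)$. Then let $\lambda'\to\lambda$.
\end{proof}

We have $B(y,a)\subseteq P(K)$ if and only if $v_K(\xi)\le\ip{\xi}{y}-a$ for all unit $\xi$. Hence the inclusion persists, with a slightly smaller radius, under small perturbations of $K$. In particular, the sets $K$ with $\rint P(K)\ne\emptyset$ form a dense open subset of $\KK$.

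\subsection{Vector problems}

\begin{definition}
A problem $K\in\KK$ is \emph{totally solvable} if $(K,\xi)$ has a solution for every $\xi\in C^*\setminus\{0\}$. It is \emph{totally well-posed} if all these scalar problems are T-wp.
\end{definition}

Following \cite{dh}, we call $K$ DH-well-posed at an efficient point $(\bar x,\bar y)$ if
\[
\inf_{\alpha>0}\diam\{(x,y)\in K:y\in\bar y+\alpha c-C\}=0\qquad\forall c\in C.
\]
The next result uses the argument of \cite[Lemma 4.3]{rocca}.

\begin{proposition}\label{dh}
Let $\rint C\ne\emptyset$ and let $K$ be totally well-posed. Every weakly minimal point $\bar y$ of $P(K)$ is the value of exactly one point $(\bar x,\bar y)\in K$. This point is efficient, and $K$ is DH-well-posed at it. The efficient points, the weakly efficient points and the solutions of the problems $(K,\xi)$, $\xi\in C^*\setminus\{0\}$, are the same.
\end{proposition}

\begin{proof}
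Separation gives $\xi\in C^*\setminus\{0\}$ with $\ip{\xi}{\bar y}=v_K(\xi)$. Since $\bar y$ is the limit of the values of a minimizing sequence, the unique solution of $(K,\xi)$ has the form $(\bar x,\bar y)$. Every $(x,y)\in K$ with $y\in\bar y-C$ also solves $(K,\xi)$, which gives uniqueness and efficiency. The sets in the definition of DH-well-posedness lie in $S(K,\xi,\alpha\ip{\xi}{c}+\alpha)$, so their diameters tend to $0$. Finally, solutions of the scalarizations are weakly efficient, and values of weakly efficient points are weakly minimal in $P(K)$.
\end{proof}

For the global notion, fix $k^0\in\rint C$. Let $\Eff_\alpha(K)$ be the set of $x$ for which there is $(x,y)\in K$ with $\pi_Y(K)\cap(y-\alpha k^0-\rint C)=\emptyset$.

\begin{definition}
A problem $K$ is \emph{globally well-posed} if $\Eff(K)\ne\emptyset$ and $d_H(\Eff_{\alpha_n}(K_n),\Eff(K))\to0$ whenever $K_n\to K$ in $\KK$ and $0<\alpha_n\to0$.
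\end{definition}

For $K_n=K$ this says that minimizing sequences approach the efficient set, as in the global notions of \cite{bednarczuk,mmr}. The definition also includes stability with respect to the data.

\section{Density of totally well-posed problems}\label{density}

We begin with two perturbation lemmas. The first adapts the classical proofs that typical convex bodies and norms are rotund \cite{klee,fzz}. Let $N$ be a convex function on $X\times Y$, bounded on bounded sets. We call $K$ \emph{$N$-round} if
\[
\lim_{r\to0}\ \sup\{\Delta_N(z,z'):\|\xi\|=1,\ z,z'\in S(K,\xi,r)\}=0.
\]
If $N$ depends only on $y$, the same limit then holds for the slices $T(K,\xi,r)$.

\begin{lemma}\label{round}
The typical $K\in\KK$ is $N$-round.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. It suffices to show that, on a dense open set, the supremum is less than $\gamma$ for some $r$. Sets with nonempty interior are dense in $\KK$, so let $K$ be such a set. After a translation and the subtraction of an affine function from $N$, we may assume that $0\in\rint K$ and $N\ge N(0)=0$.

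Let $p$ be the Minkowski functional of $K$. For $\theta>0$ put $\Phi=p+\theta N$ and $K_\theta=\{\Phi\le1\}$. Then $(1+\theta\sup_KN)^{-1}K\subseteq K_\theta\subseteq K$, so $K_\theta\to K$ as $\theta\to0$. Fix $\theta$, and let $\Lambda$ be a Lipschitz constant for $\Phi$ on $K+B$.

Let $d_H(L,K_\theta)<\tau\le1/4$, $\|\xi\|=1$ and $z,z'\in S(L,\xi,\tau)$. Then $\Phi(z),\Phi(z')\le1+\Lambda\tau$. Take a unit vector $b\in Y$ with $\ip{\xi}{b}>2/3$. By Lemma \ref{slices}.1, the point $\frac{z+z'}2-3\tau(0,b)$ is not in $K_\theta$. Therefore $\Phi(\frac{z+z'}2)\ge1-3\Lambda\tau$, and
\[
\theta\Delta_N(z,z')\le\Delta_\Phi(z,z')\le4\Lambda\tau .
\]
It remains to take $\tau<\theta\gamma/(4\Lambda)$.
\end{proof}

The second lemma lets us prescribe the decision which corresponds to each value.

\begin{lemma}\label{lift}
Let $K\subseteq RB$ with $R\ge1$, let $aB\subseteq P(K)$ with $a>0$, and let $0<\theta\le1/3$. Let $\chi:P(K)\to X$ satisfy $\dist((\chi(y),y),K)\le2\theta$ for all $y$. Put
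\[
G(y)=(\chi(y),(1+\theta)y),\qquad K^\chi=\cconv\big(K\cup G(P(K))\big).
\]
Then $d_H(K,K^\chi)\le3R\theta$. If $\|\xi\|=1$, $0<r<\theta a$ and $0<\lambda<1$, each point of $S(K^\chi,\xi,\lambda r)$ is at distance at most $4R\lambda$ from $\conv G(T(K,\xi,r))$.
\end{lemma}

\begin{proof}
The first estimate is immediate, and it gives $K^\chi\subseteq2RB$. We have
\[
v_{K^\chi}(\xi)=(1+\theta)v_K(\xi)\le v_K(\xi)-\theta a.
\]
So $S(K^\chi,\xi,r)$ does not meet $K$, and it contains $G(y)$ only if $y\in T(K,\xi,r)$. Now apply Lemma \ref{slices}.3.
\end{proof}

\begin{theorem}\label{dense}
If $Y$ is reflexive, the totally well-posed problems are dense in $\KK$.
\end{theorem}

\begin{proof}
Let $N$ be the square of an equivalent LUR norm on $Y$. By Lemma \ref{round}, it suffices to approximate an $N$-round set $K$ with $\rint P(K)\neq\emptyset$. After a translation, $aB\subseteq P(K)$ for some $a>0$. Every unit $\xi$ attains its minimum on the weakly compact set $P(K)$, at some point $y_\xi$. Roundness and the LUR property show that $T(K,\xi,r)$ shrinks to $y_\xi$ in norm as $r\to0$.

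Choose $(x_i,y_i)\in K$ with $(y_i)$ dense in $P(K)$. As in the Bartle--Graves selection theorem, take a locally finite partition of unity $(p_i)$ on $P(K)$ subordinate to the open balls with centers $y_i$ and radius $\theta$, and put $\chi(y)=\sum_ip_i(y)x_i$. This map is continuous, and $(\chi(y),y)$ is within $\theta$ of $\sum_ip_i(y)(x_i,y_i)\in K$. Thus $\diam G(T(K,\xi,r))\to0$ as $r\to0$. By Lemma \ref{lift}, $(K^\chi,\xi)$ is T-wp for every $\xi\neq0$, and $K^\chi\to K$ as $\theta\to0$.
\end{proof}

For the negative results we need to create a flat face.

\begin{lemma}\label{flat}
Let $K\in\KK$, $\xi_0\in Y^*\setminus\{0\}$ and $\ell>0$. There are $K_1\in\KK$ and $(x_0,y_0)$ such that $K\subseteq K_1$, $d_H(K,K_1)\le3\ell$, $\ip{\xi_0}{y_0}=v_{K_1}(\xi_0)$ and
\begin{equation}\label{face}
B(x_0,\ell)\times\big(y_0+(\ell B\cap\ker\xi_0)\big)\subseteq K_1.
\end{equation}
\end{lemma}

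\begin{proof}
We may assume that $\|\xi_0\|=1$. Take $(x_0,y_1)\in S(K,\xi_0,\ell)$, and then $y_0\in B(y_1,2\ell)$ with $\ip{\xi_0}{y_0}=v_K(\xi_0)$. Let $K_1$ be the closed convex hull of $K$ and the left-hand side of \eqref{face}.
\end{proof}

The next proof follows the usual derivation of James' theorem from Simons' inequality, which is stable under perturbations.

\begin{theorem}\label{nowhere}
If $Y$ is not reflexive and $C$ is normal, the totally solvable problems are nowhere dense in $\KK$.
\end{theorem}

\begin{proof}
Since $Y$ is separable, an element of $Y^{**}\setminus Y$ is not weak$^*$ sequentially continuous. So there are $y^{**}\in Y^{**}$ and a weak$^*$ null sequence $\zeta_n$ with $\ip{y^{**}}{\zeta_n}\ge2$. Write $\zeta_n=\eta_n-\eta_n'$ with bounded sequences in $C^*$. Along a subsequence both converge weak$^*$ to the same $\eta\in C^*$. For each $n$,
\[
\ip{y^{**}}{\eta_n-\eta}\ge1\quad\text{or}\quad\ip{-y^{**}}{\eta'_n-\eta}\ge1.
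\]
Pass to a further subsequence, change the sign of $y^{**}$ if necessary, and add a fixed nonzero element of $C^*$ if $\eta=0$. We obtain $\xi_n\in C^*$ converging weak$^*$ to $\xi_0\neq0$, with $\ip{y^{**}}{\xi_n-\xi_0}\ge1$.

Take $b\in Y$ with $\ip{\xi_0}{b}=1$ and put $z^{**}=y^{**}-\ip{y^{**}}{\xi_0}b$. Then $\ip{z^{**}}{\xi_0}=0$ and, after discarding finitely many terms, $\ip{z^{**}}{\xi_n}\ge1/2$ for all $n\ge1$. Hence every $\xi\in\cconv\{\xi_n:n\ge1\}$ has norm at least $\theta=1/(2\|z^{**}\|)$ on $\ker\xi_0$.

Let $K_1$ be any set given by Lemma \ref{flat}; such sets are dense in $\KK$. Let $d_H(L,K_1)<\tau$ and $M=\sup_{n\ge0}\|\xi_n\|$, and define $h_n(x,y)=\ip{\xi_n}{y_0-y}$ on $L$. Then $\lim_nh_n\le M\tau$ on $L$. On the other hand, \eqref{face} gives $\sup_Lh\ge\ell\theta-M\tau$ for all $h\in\conv\{h_n\}$. If $2M\tau<\ell\theta$, Theorem \ref{simons} yields $\xi=\sum_n\lambda_n\xi_n\in C^*\setminus\{0\}$ such that $(L,\xi)$ has no solution.
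\end{proof}

\section{Genericity of total well-posedness}\label{generic}

\subsection{Sufficient conditions}
The selection $\chi$ in the proof of Theorem \ref{dense} is continuous but not uniformly continuous, so that proof gives no control on nearby problems. We replace $\chi$ by a map which takes finitely many values on every set of a fixed small diameter. It comes from the standard construction of uniformly locally finite covers of a separable metric space. Near uniform convexity is what allows us to cover all slices by finitely many such sets.

\begin{proposition}\label{compact}
Let $Y$ have an equivalent NUC norm.
\begin{itemize}
\item[1.] The typical $K$ has the following property. For every $\delta>0$ there is $r>0$ such that each slice $T(K,\xi,r)$, $\|\xi\|=1$, is covered by finitely many balls of radius $\delta$.
\item[2.] Let $\delta>0$. Every nonempty open subset of $\KK$ contains a nonempty open set $\UU$ with the following property. There are $r>0$ and a separable subspace $X_0\subseteq X$ such that each set $\pi_XS(L,\xi,r)$, $L\in\UU$, $\|\xi\|=1$, is covered by finitely many balls of radius $\delta$ with centers in $X_0$.
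\end{itemize}
\end{proposition}

\begin{proof}
Both statements are invariant under renorming, so we assume that the norm of $Y$ is NUC.

1. Let $K\subseteq RB$ be $N$-round for $N(y)=\|y\|^2$. Since $\Delta_N(y,y')\ge\frac14(\|y\|-\|y'\|)^2$, the oscillation of the norm on $T(K,\xi,r)$ tends to $0$ with $r$, uniformly in $\xi$.

Suppose that a slice $T$ is not covered by finitely many balls of radius $\delta$. Then it contains a $\delta$-separated sequence, and $m=\sup_T\|\cdot\|$ satisfies $\delta/2\le m\le R$. By the NUC property the convex set $T$ contains a point of norm at most $(1-\delta')m$, where $\delta'>0$ depends only on $\delta/R$. So the oscillation of the norm on $T$ is at least $\delta'\delta/2$. This is impossible for small $r$.

2. In the given open set choose $K$ as in statement 1 and such that, after a translation, $aB\subseteq P(K)$ for some $a>0$. Let $K\subseteq RB$ with $R\ge1$. Choose $(x_i,y_i)\in K$ with $(y_i)$ dense in $P(K)$, and let $X_0$ be the span of the $x_i$. For small $\theta>0$ define
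\[
\chi(y)=x_{i(y)},\qquad i(y)=\min\{i:\|y-y_i\|\le2\theta\}.
\]
By Lemma \ref{lift} we may assume that $K^\chi$ lies in the given open set.

The function $i(\cdot)$ is bounded on each subset of $P(K)$ of diameter at most $\theta$. Indeed, if $y_j$ is within $\theta$ of one point of the subset, then $i(\cdot)\le j$ on all of it. By statement 1 there is $r_0\in(0,\theta a)$ such that $\chi(T(K,\xi,r_0))$ is finite for every unit $\xi$.

Choose $\lambda\in(0,1)$ with $4R\lambda\le\delta/3$. By Lemma \ref{lift}, each point of $\pi_XS(K^\chi,\xi,\lambda r_0)$ is at distance at most $\delta/3$ from the compact set $\conv\chi(T(K,\xi,r_0))\subseteq X_0$. By Lemma \ref{slices}.1, we can take $r=\lambda r_0/3$ and let $\UU$ be a ball about $K^\chi$ of radius less than $\min\{r,\delta/3\}$.
\end{proof}

\begin{theorem}\label{positive}
Assume that $Y$ has an equivalent NUC norm, or that $X$ and $Y$ are reflexive. Then for the typical $K\in\KK$, problem $(K,\xi)$ is T-wp for every $\xi\in Y^*\setminus\{0\}$.
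\end{theorem}

\begin{proof}
Let $X$ and $Y$ be reflexive, and let $N$ be the square of an equivalent LUR norm on $X\times Y$. Problem $(K,\xi)$ has a solution $\bar z$ by weak compactness. If $K$ is $N$-round, every minimizing sequence satisfies $\Delta_N(\bar z,z_n)\to0$, so it converges to $\bar z$. Lemma \ref{round} completes this case.

Now let $Y$ have an equivalent NUC norm. Apply Proposition \ref{compact} with $\delta=1/n$, $n\ge1$. For the typical $K$, every minimizing sequence of every problem $(K,\xi)$ is then totally bounded, and its cluster points are solutions. It remains to prove that typically all these problems have only one solution.

Fix $\delta>0$, and let $\UU$ and $X_0$ be as in Proposition \ref{compact}.2. Choose $x_k^*$ in the unit ball of $X^*$ with $\|w\|=\sup_k|\ip{x_k^*}{w}|$ for all $w\in X_0$. Let $|\cdot|$ be an equivalent LUR norm on $Y$, and put
\[
N(x,y)=|y|^2+\sum_{k\ge1}2^{-k}\ip{x_k^*}{x}^2.
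\]
Suppose that $L\in\UU$ is $N$-round and that $(x,y)$ and $(x',y')$ solve $(L,\xi)$. Then $\Delta_N$ vanishes on this pair, so $y=y'$ and $\ip{x_k^*}{x-x'}=0$ for all $k$. There is $w\in X_0$ with $\|x-x'-w\|\le2\delta$. Hence $\|w\|\le2\delta$ and $\|x-x'\|\le4\delta$.

Thus the problems whose scalarizations all have solution sets of diameter at most $4\delta$ are residual in each such $\UU$, and therefore in $\KK$. Intersecting over $\delta=1/n$ finishes the proof.
\end{proof}

\subsection{Necessary conditions}
We now show that, when $Y$ has high trees, minimizing sequences can be forced along the sets $A_k$ of Proposition \ref{james} in a way that survives all small perturbations.

Let $\mathbb T$ be the forest of finite sequences $t=(h,j_1,\dots,j_i)$ of positive integers with $0\le i\le h$. We write $t\preceq s$ if $s$ extends $t$. A node is a root if $i=0$, and it is terminal if $i=h$. The children of a nonterminal node $t$ are denoted by $tj$, $j\ge1$. Fix a bijection $m:\mathbb T\to\{1,2,\dots\}$ such that $t\preceq s$ implies $m(t)\le m(s)$.

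\begin{lemma}\label{forest}
If $Y$ has high trees, there are vectors $u_t\in2B$, $t\in\mathbb T$, and a bounded family $\zeta_t\in Y^*$, indexed by the nodes which are not roots, such that:
\begin{itemize}
\item[1.] $u_{tj}\to u_t$ weakly as $j\to\infty$, for each nonterminal $t$;
\item[2.] $\zeta_t\to0$ weak$^*$ as $m(t)\to\infty$;
\item[3.] $|\ip{\zeta_t}{u_s}-1|\le2^{-m(t)}$ if $t\preceq s$, and $|\ip{\zeta_t}{u_s}|\le2^{-m(t)}$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varepsilon$ be such that all the sets $D_k$ are nonempty, and let $(e_k)$ be dense in $Y$. We use the following fact: if $w_n\to0$ weakly, $\|w_n\|\ge\varepsilon$ and $F$ is a finite-dimensional subspace, then $\liminf_n\dist(w_n,F)\ge\varepsilon/2$. To see this, suppose that $\|w_n-f_n\|\le c$ along a subsequence, with $f_n\in F$. We may assume that $f_n\to f$. Then $\|f\|\le c$ by weak lower semicontinuity, so $\varepsilon\le2c$.

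We choose points $z_t\in D_{h-i}$, for $t=(h,j_1,\dots,j_i)$, in the order given by $m$. For a root the choice is arbitrary. Once $z_t$ is chosen and $t$ is nonterminal, we fix a sequence in $D_{h-i-1}$ which converges weakly to $z_t$ and stays at distance at least $\varepsilon$ from it. The point $z_{tj}$ will be a term of this sequence with index at least $j$.

Let $s=tj$ be the current node. Let $F_s$ be the span of $e_1,\dots,e_{m(s)}$ and of all the increments $w_{s'}$ already defined. Choosing the index large enough, we can arrange that the increment $w_s=z_s-z_t$ satisfies
\[
\dist(w_s,F_s)\ge\varepsilon/3,\qquad|\ip{\zeta_{s'}}{w_s}|\le2^{-m(s)}\ \text{ for all }\zeta_{s'}\text{ already defined}.
\]
Then choose $\zeta_s$ of norm at most $3/\varepsilon$ which vanishes on $F_s$ and equals $1$ at $w_s$.

Finally, let $u_s$ be $z_s$ minus the point chosen at the root of $s$. Statements 1 and 2 hold by construction. Statement 3 holds because $u_s$ is the sum of the increments along the branch to $s$, and $\sum_{k>m(t)}2^{-k}=2^{-m(t)}$.
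\end{proof}

For the next lemma assume that $Y$ has high trees. Fix an open set $\VV\subseteq\KK$ and constants $a,R>0$ such that $aB\subseteq P(K)$ and $K\subseteq RB$ for all $K\in\VV$. Fix also sets $A_k\subseteq RB$ as in Proposition \ref{james}. Then $0\le\varphi_k\le2R$ on $RB$.

We say that $K$ is \emph{$(\sigma,r)$-escaping at $y_0$} if $y_0\in\partial P(K)$ and, for every $k$, there is $(x,y)\in K$ with $\|y-y_0\|\le r$ and $\varphi_k(x)\le\sigma$.

\begin{lemma}\label{trap}
Let $\WW\subseteq\VV$ be an open set containing the open ball of radius $10\rho>0$ about $K$, and let $K$ be $(\sigma,\rho)$-escaping at $y_0$. Let $n\ge1$ and $\sigma'>\sigma$. Then there are a nonempty open set $\WW'\subseteq\WW$, a closed set $Q\subseteq B(y_0,9\rho)$ and $\kappa>0$ such that, for every $L\in\WW'$:
\begin{itemize}
\item[1.] $\varphi_n(x)\le\sigma'$ whenever $(x,y)\in L$ and $y\in Q$;
\item[2.] for every $r>0$, $L$ is $(\sigma',r)$-escaping at some point $y$ with $B(y,\kappa)\subseteq Q$.
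\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the perturbation.} Since $P(K)$ has nonempty interior, there is a unit $\xi$ with $\ip{\xi}{y_0}=v_K(\xi)$. Take $b\in2B$ with $\ip{\xi}{b}=1$, and put
\[
q_t=y_0-\rho b+\rho\big(u_t-\ip{\xi}{u_t}b\big),\qquad t\in\mathbb T.
\]
Then $\|q_t-y_0\|\le8\rho$, $\ip{\xi}{q_t}=v_K(\xi)-\rho$, and $q_{tj}\to q_t$ weakly.

For each $t$ choose a point of $K$ whose second component is in $B(y_0,\rho)$ and whose first component $x_t$ satisfies $\varphi_{n+m(t)}(x_t)\le\sigma$. Let
\[
K^+=\cconv\big(K\cup\{(x_t,q_t):t\in\mathbb T\}\big).
\]
Then $d_H(K,K^+)\le9\rho$, so $K^+\in\WW$. Also $\ip{\xi}{q_t}=v_{K^+}(\xi)$ for all $t$. The set $\WW'\subseteq\WW$ will be the open ball about $K^+$ of a small radius $\tau\le a/2$.

\emph{Step 2: decisions whose value is close to $q_t$.} Let $L\in\WW'$, $(x,y)\in L$ and $\|y-q_t\|\le\beta$. We claim that
\begin{equation}\label{est1}
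\varphi_n(x)\le\sigma+c(\beta+\tau)
\end{equation}
and, if $t$ is not a root,
\begin{equation}\label{est2}
\varphi_{m(t)}(x)\le\sigma+c(\beta+\tau)+4R\varepsilon_t,\qquad\varepsilon_t=2^{-m(t)}+2|\ip{\zeta_t}{b}|.
\end{equation}
Here $c$ depends only on $R$, $\rho$ and $M=\sup_t\|\zeta_t\|$. Note that $\varepsilon_t\to0$ as $m(t)\to\infty$.

The point $(x,y)$ is within $\tau$ of a finite convex combination
\[
(x',y')=\lambda_0(x'',y'')+\sum_s\lambda_s(x_s,q_s),\qquad(x'',y'')\in K.
\]
We have $\lambda_0\rho\le\ip{\xi}{y'-q_t}\le\beta+\tau$. By convexity, $\varphi_n(x)\le\tau+2R\lambda_0+\sigma$, which gives \eqref{est1}.

Let $\mu$ be the sum of the $\lambda_s$ with $t\not\preceq s$. By Lemma \ref{forest}.3, $\ip{\zeta_t}{q_t-q_s}$ is at least $\rho(1-2\varepsilon_t)$ for these $s$, and at least $-2\rho\varepsilon_t$ for the others. Therefore
\[
M(\beta+\tau)\ge\ip{\zeta_t}{q_t-y'}\ge\rho(\mu-2\varepsilon_t)-2RM\lambda_0 .
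\]
If $t\preceq s$, then $m(s)\ge m(t)$, and so $\varphi_{m(t)}(x_s)\le\sigma$. Thus
\[
\varphi_{m(t)}(x)\le\tau+2R(\lambda_0+\mu)+\sigma,
\]
and the bounds on $\lambda_0$ and $\mu$ give \eqref{est2}.

\emph{Step 3: the choice of $\tau$ and $Q$.} Put $\kappa=R\tau/a$. Take $\tau$ so small that $2\kappa\le\rho$ and $\sigma+c(3\kappa+\tau)<\sigma'$. Let $Q$ be the set of points at distance at most $2\kappa$ from $\{q_t:t\in\mathbb T\}$. Then $Q\subseteq B(y_0,9\rho)$, and \eqref{est1} with $\beta=3\kappa$ proves statement 1.

\emph{Step 4: a new escaping point.} Fix $L\in\WW'$ and $r>0$. The Minkowski functional $p$ of $P(L)$ is convex and $(1/a)$-Lipschitz, so $p(q_t)\le1+\tau/a$. Moreover,
\[
p(q_t)v_L(\xi)\le\ip{\xi}{q_t}\le v_L(\xi)+\tau\quad\text{and}\quad v_L(\xi)\le-a,
\]
so $p(q_t)\ge1-\tau/a\ge1/2$. Hence the points $\hat q_t=q_t/p(q_t)\in\partial P(L)$ satisfy $\|\hat q_t-q_t\|\le\kappa$. In particular, $B(\hat q_t,\kappa)\subseteq Q$.

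Put $r'=r/(2R+2)$. There is a nonterminal node $t$ such that
\[
p(q_{tj})\le p(q_t)+r'\qquad\text{for all }j.
\]
Otherwise, starting from the root $(h)$, we would reach a node with $p(q_s)\ge hr'$, which is impossible for large $h$. Since $p$ is weakly lower semicontinuous, we also have $p(q_{tj})\ge p(q_t)-r'$ for large $j$. For these $j$,
\[
\|\hat q_{tj}-q_{tj}/p(q_t)\|\le2Rr'.
\]

Choose $(\hat x_j,\hat y_j)\in L$ with $\|\hat y_j-\hat q_{tj}\|\le\min\{r',\kappa\}$, and fix $k$. By \eqref{est2}, $\varphi_k(\hat x_j)\le\varphi_{m(tj)}(\hat x_j)\le\sigma'$ for all large $j$. The sequence $q_{tj}/p(q_t)$ converges weakly to $\hat q_t$. By Mazur's theorem, some convex combination of its terms, involving only large $j$, is within $r'$ of $\hat q_t$. The same combination of the points $(\hat x_j,\hat y_j)$ is a point $(x,y)\in L$ with
\[
\varphi_k(x)\le\sigma',\qquad\|y-\hat q_t\|\le(2R+2)r'=r.
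\]
So $L$ is $(\sigma',r)$-escaping at $\hat q_t$.
\end{proof}

\begin{theorem}\label{negative}
Assume that $X$ is not reflexive, $Y$ has high trees and $C$ has a bounded base. Then for the typical $K\in\KK$ some minimal point of $P(K)$ does not belong to $\pi_Y(K)$, and $K$ is not totally solvable.
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of problems $K$ for which there are $\bar y\in P(K)\setminus\pi_Y(K)$ and $\xi\in C^*\setminus\{0\}$ with $\ip{\xi}{\bar y}=v_K(\xi)$. We give a strategy for the second player in the Banach--Mazur game which shows that $\mathcal M$ is residual. Fix a unit functional $\xi_0\in\rint C^*$.

\emph{The first move.} In the opponent's set $\VV_1$ choose $K_1$ as in Lemma \ref{flat}, with $\rint P(K_1)\ne\emptyset$. After translating $Y$, we can find $a,R>0$ and an open ball $\VV\subseteq\VV_1$ about $K_1$, of radius $\tau$, such that $aB\subseteq P(L)$ and $L\subseteq RB$ for all $L\in\VV$. We claim that, if $\tau$ is small enough,
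\begin{equation}\label{normal}
L\in\VV,\ \ y\in B(y_0,\tau),\ \ \|\xi\|=1,\ \ \ip{\xi}{y}=v_L(\xi)\quad\Longrightarrow\quad\xi\in C^*.
\end{equation}
Indeed, these conditions give $v_{K_1}(\xi)\ge\ip{\xi}{y_0}-2\tau$. By \eqref{face}, the norm of $\xi$ on $\ker\xi_0$ is at most $2\tau/\ell$. So $\|\xi-\nu\xi_0\|\le2\tau/\ell$ for some real $\nu$. Since $\ip{\xi}{y_0}\le-a+\tau$ and $\ip{\xi_0}{y_0}\le-a$, we have $\nu>0$ when $\tau$ is small. Then $\|\xi-\xi_0\|\le4\tau/\ell$, which proves \eqref{normal}.

Take $A_k\subseteq B(x_0,\ell)$ and $d>0$ as in Proposition \ref{james}. Fix numbers $0<\sigma_1<\sigma_2<\dots<d/2$. By \eqref{face}, $K_1$ is $(0,\tau/10)$-escaping at $y_0$. Lemma \ref{trap}, with $n=1$ and $\sigma'=\sigma_1$, gives $\WW_1\subseteq\VV$, $Q_1\subseteq B(y_0,\tau)$ and $\kappa_1$. We play $\WW_1$.

\emph{The later moves.} Let the opponent play $\VV_n\subseteq\WW_{n-1}$. Choose $L\in\VV_n$ and $0<\rho\le\min\{1/n,\kappa_{n-1}/9\}$ such that $\VV_n$ contains the open ball of radius $10\rho$ about $L$. By Lemma \ref{trap}.2, $L$ is $(\sigma_{n-1},\rho)$-escaping at some $y$ with $B(y,9\rho)\subseteq Q_{n-1}$. Apply Lemma \ref{trap} with this $n$ and $\sigma'=\sigma_n$. We obtain $\WW_n\subseteq\VV_n$, $\kappa_n$, and a closed set $Q_n\subseteq Q_{n-1}$ of diameter at most $18/n$. We play $\WW_n$.

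\emph{The outcome.} Let $K\in\bigcap_n\WW_n$, and let $\bar y$ be the common point of the sets $Q_n$. Each $Q_n$ meets $\partial P(K)$ by Lemma \ref{trap}.2, so $\bar y\in\partial P(K)$. By \eqref{normal}, a unit functional $\xi$ with $\ip{\xi}{\bar y}=v_K(\xi)$ belongs to $C^*$. If $(x,\bar y)\in K$, Lemma \ref{trap}.1 gives $\varphi_n(x)\le d/2$ for all $n$, contrary to Proposition \ref{james}. Hence $K\in\mathcal M$.

Finally, let $N$ be the square of an equivalent LUR norm on $Y$. The typical $K$ is $N$-round and belongs to $\mathcal M$. For such $K$ the point $\bar y$ is the only minimizer of $\xi$ on $P(K)$. Therefore $\bar y$ is minimal in $P(K)$, and $(K,\xi)$ has no solution.
\end{proof}

Combining Theorems \ref{kos}, \ref{dense}, \ref{nowhere}, \ref{positive} and \ref{negative}, we obtain the main result.

\begin{theorem}\label{main}
Let $X$ be a Banach space, and let $Y$ be a separable Banach space ordered by a closed convex cone with a bounded base. Let $\mathcal T\subseteq\KK$ be either the set of totally well-posed problems or the set of totally solvable problems.
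\begin{itemize}
\item[1.] If $Y$ has an equivalent NUC norm, or if $X$ and $Y$ are reflexive, then $\mathcal T$ is residual.
\item[2.] If $Y$ is reflexive and has no equivalent NUC norm, and $X$ is not reflexive, then $\mathcal T$ is dense and meager.
\item[3.] If $Y$ is not reflexive, then $\mathcal T$ is nowhere dense.
\end{itemize}
Statement 1 and the density in statement 2 hold for every closed convex pointed cone. Statement 3 holds for every normal one.
\end{theorem}

\begin{example}
Every Banach space has a closed convex cone with a bounded base and nonempty interior, for instance $\{y:\|y\|\le2\ip{\xi}{y}\}$ with $\|\xi\|=1$. Let $X=c_0$ and use such a cone in $Y$.

The space $Y=(\bigoplus_{n}\ell_1^n)_{\ell_2}$ is NUC but not superreflexive, and it falls under case 1. The reflexive space $Y=(\bigoplus_{n\ge2}\ell_n)_{\ell_2}$ falls under case 2. Indeed, for $\varepsilon=1/2$ the set $D_k$ contains $0$ whenever $k\le2^n$, because half the sum of at most $2^n$ distinct basis vectors of $\ell_n$ lies in $B$.

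With their natural cones, the spaces $L_p[0,1]$, $1<p<\infty$, satisfy statement 1, while $L_1[0,1]$, $c_0$ and $C[0,1]$ satisfy statement 3.
\end{example}

\section{Genericity of global well-posedness}\label{global}

The slices constructed in Proposition \ref{compact} are nearly compact, but they need not be uniformly small. To obtain global well-posedness, we place a stable efficient solution near every approximate one. The device of adding a separated family of exposed points is related to the construction in \cite{mm}.

\begin{theorem}\label{globalthm}
Let $Y$ be separable and superreflexive, and let $C$ have a bounded base and nonempty interior. Then, for every Banach space $X$, the typical $K\in\KK$ is globally well-posed.
\end{theorem}

\begin{proof}
Renorm $Y$ so that $Y^*$ is uniformly convex. Put
\[
\Sigma=\{\xi\in C^*:\|\xi\|=1\},\qquad W(K,r)=\bigcup_{\xi\in\Sigma}\pi_XS(K,\xi,r).
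\]
The numbers $\ip{\xi}{k^0}$, $\xi\in\Sigma$, lie between two positive constants $c_1$ and $c_2$. By separation,
\[
W(K,c_1\alpha)\subseteq\Eff_\alpha(K)\subseteq W(K,c_2\alpha).
\]
Say that $K$ has property $H(\delta)$ if there is $r>0$ such that
\[
\forall x\in W(K,r)\ \ \exists\eta\in\Sigma:\quad\pi_XS(K,\eta,r)\subseteq B(x,\delta).
\]

Suppose that $K$ is totally well-posed and has $H(\delta)$ for all $\delta>0$. Let $K_n\to K$ and $0<\alpha_n\to0$. By Lemma \ref{slices}.1, for large $n$ each point of $\Eff_{\alpha_n}(K_n)$ is within $\delta$ of some $x\in W(K,r)$. In turn, $x$ is within $\delta$ of the first component of the solution of $(K,\eta)$, which is efficient by Proposition \ref{dh}. Conversely, let $x\in\Eff(K)\subseteq W(K,r)$. For large $n$, independent of $x$, the nonempty set $\pi_XS(K_n,\eta,c_1\alpha_n)\subseteq\Eff_{\alpha_n}(K_n)$ lies in $B(x,2\delta)$. So $K$ is globally well-posed.

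By Lemma \ref{slices}.1 again, if $K$ has $H(\delta)$, then all nearby problems have $H(3\delta)$. In view of Theorem \ref{positive}, it suffices to prove that each property $H(\delta)$ holds on a dense set. If $\dim Y<\infty$, every totally well-posed problem has it, by compactness of $\Sigma$ and Lemma \ref{slices}.2. So assume that $\dim Y=\infty$.

\emph{The parameters.} Take $K$ totally well-posed, and round for the square of an equivalent uniformly convex norm on $Y$. Assume also that, for each $\delta>0$, it lies in one of the sets $\UU$ of Proposition \ref{compact}.2. Such problems are typical. Let $K\subseteq(R-2)B$ and fix $\varepsilon,\delta\in(0,1/4)$. Choose $\theta>0$ so that, for all $\xi\in\Sigma$, the set $\pi_YS(K,\xi,2\theta)$ has diameter at most $\varepsilon$ and $\pi_XS(K,\xi,\theta)$ is covered by finitely many balls of radius $\delta$.

For $\omega>0$, uniform convexity of $Y^*$ gives $\gamma(\omega)\in(0,1)$ such that, for unit $\xi,\eta\in Y^*$ and unit $b\in Y$,
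\begin{equation}\label{uc}
\ip{\eta}{b}=1,\ \ \ip{\xi}{b}>1-\gamma(\omega)\quad\Longrightarrow\quad\|\xi-\eta\|<\omega.
\end{equation}
Put $\omega=\delta\theta/(4R)$, and take $0<s\le\min\{1,\omega,\varepsilon\gamma(\omega)/(8R)\}$.

\emph{The perturbation.} Choose a countable $s$-net of $\Sigma$. For each functional $\xi'$ in this net choose finitely many points of $S(K,\xi',\theta)$ whose first components form a $2\delta$-net of $\pi_XS(K,\xi',\theta)$. List all these points as $(x_k,y_k)\in S(K,\xi_k,\theta)$.

There are $s'>0$ and $\eta_k\in\Sigma$ such that
\[
\|\eta_k-\xi_k\|\le s,\qquad\|\eta_k-\eta_j\|\ge s'\quad(j\ne k).
\]
To construct them, let $B(\xi_0,1)\subseteq C^*$ and $t=s/(2\|\xi_0\|+2)$. By Riesz's lemma choose a unit $\zeta$ at distance at least $1/2$ from the span of $\xi_0,\xi_k,\eta_1,\dots,\eta_{k-1}$. Let $\eta_k$ be the normalization of $\xi_k+t(\xi_0+\zeta)$. Then $s'=t/3$ works.

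Let $b_k$ be a unit vector with $\ip{\eta_k}{b_k}=1$, and let $\bar y_k$ be the value of the solution of $(K,\eta_k)$. Put
\[
p_k=\bar y_k-\varepsilon b_k,\qquad A=K\cup\{(x_k,p_k):k\ge1\},\qquad K'=\cconv A.
\]
Both $y_k$ and $\bar y_k$ belong to $\pi_YS(K,\eta_k,2\theta)$. Hence $d_H(K,K')\le2\varepsilon$ and $K'\subseteq RB$. Fix $0<r_0<\varepsilon\min\{\gamma(\omega)/2,\gamma(s')\}$, and put $r=\delta r_0$.

\emph{Each $x_k$ is stable.} We have $\ip{\eta_k}{p_k}=v_K(\eta_k)-\varepsilon$. By \eqref{uc}, at all the other points of $A$ the value of $\eta_k$ is at least $v_K(\eta_k)-\varepsilon+\varepsilon\gamma(s')$. Lemma \ref{slices}.3 gives
\begin{equation}\label{stable}
\pi_XS(K',\eta_k,r)\subseteq B(x_k,2R\delta).
\end{equation}

\emph{Each point of $W(K',r)$ is close to some $x_k$.} Let $\xi\in\Sigma$. Some $\eta_j$ is within $2s$ of $\xi$, so $v_{K'}(\xi)\le v_K(\xi)-\varepsilon+4Rs$. Hence on $S(K',\xi,r_0)$ the value of $\xi$ is less than $v_K(\xi)-\varepsilon(1-\gamma(\omega))$. In particular, this slice does not meet $K$.

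If the slice contains $(x_k,p_k)$, then $\ip{\xi}{b_k}>1-\gamma(\omega)$. By \eqref{uc}, $\|\xi-\xi_k\|\le2\omega$, and so $(x_k,y_k)\in S(K,\xi,(1+\delta)\theta)$.

Now let $x\in\pi_XS(K',\xi,r)$. By Lemma \ref{slices}.3, $x$ is at distance at most $2R\delta$ from the convex set $\pi_XS(K,\xi,(1+\delta)\theta)$. By Lemma \ref{slices}.4, it is at distance at most $6R\delta$ from $\pi_XS(K,\xi,(1-\delta)\theta)$. By Lemma \ref{slices}.2, the last set is contained in $\pi_XS(K,\xi',\theta)$ for some $\xi'$ in the net. Thus $\|x-x_k\|\le9R\delta$ for some $k$.

Together with \eqref{stable}, this shows that $K'$ has $H(11R\delta)$. Since $\varepsilon$ and $\delta$ are arbitrary, the proof is complete.
\end{proof}

\section{Genericity for $C$-convex functions with values in $C(\Omega)$}\label{functions}

In this section only the objective function is perturbed, as in \cite{rocca}. Let $Y=C(\Omega)$ have the pointwise order, where $\Omega$ is a nonempty compact Hausdorff space. By Kakutani's theorem, these are, up to isomorphism, all the nonzero Banach lattices whose positive cone has nonempty interior.

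Let $\FF$ be the set of $C$-convex functions $f:X\to Y$ which are bounded on bounded sets. It is completely metrizable in the topology of uniform convergence on bounded sets. We call $f$ totally well-posed if $f_\mu=\ip{\mu}{f(\cdot)}$ is T-wp for every Radon probability measure $\mu$ on $\Omega$. The constant function $1$ is denoted by $\mathbf 1$.

\begin{theorem}\label{lattice}
If $\Omega$ is finite or $X$ is reflexive, the typical $f\in\FF$ is totally well-posed. Otherwise there is a nonempty open set of functions $g\in\FF$, each of which has a scalarization $g_\mu$ with no minimizer.
\end{theorem}

\begin{proof}
By convexity, each $f\in\FF$ satisfies $f(x)\ge f(0)-c\|x\|\mathbf 1$ for $\|x\|\ge1$ and some $c>0$. Adding $(c+1)\max\{\|x\|-R',0\}\mathbf 1$, with $R'$ large, is a small perturbation. It produces a function with $f(x)\ge f(0)+2\cdot\mathbf 1$ on some sphere $\|x\|=R$. So it suffices to prove the first statement in an open set $\UU$ such that, for all $f\in\UU$ and all $\mu$, the $1$-minimizers of $f_\mu$ lie in a fixed ball $RB$.

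Let $N$ be convex on $X$ and bounded on bounded sets. Let $f\in\UU$, and let $g\in\UU$ differ from $f+\theta N\mathbf 1$ by less than $\tau\le1$ on $RB$. Any two $\tau$-minimizers $x,x'$ of $g_\mu$ satisfy $\theta\Delta_N(x,x')\le3\tau$. This is the analogue of Lemma \ref{round}. If $X$ is reflexive, we conclude as in the first part of the proof of Theorem \ref{positive}.

If $\Omega$ is finite, the probability measures form a compact set. So some finite set $F\subseteq RB$ contains a $\tau$-minimizer of each $f_\mu$. Let $g\in\UU$ differ from $f+\theta\dist(\cdot,\conv F)\mathbf 1$ by less than $\tau$ on $RB$. Comparison with the points of $F$ shows that every $\tau$-minimizer $x$ of $g_\mu$ satisfies $\dist(x,\conv F)\le4\tau/\theta$. Taking $\tau$ much smaller than $\theta$, we obtain the analogue of Proposition \ref{compact}.2, with $X_0$ the span of $F$. The second part of the proof of Theorem \ref{positive} now applies, with the variable $y$ omitted.

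Finally, let $\Omega$ be infinite and $X$ nonreflexive. Choose disjointly supported functions $e_n\in C(\Omega)$ and points $\omega_n$ with $0\le e_n\le1=e_n(\omega_n)$. Take $A_k\subseteq B$ as in Proposition \ref{james}, with $d=1/4$. Put $\varphi=\sup_k\varphi_k$ and
\[
f(x)=\varphi(x)\mathbf 1+\sum_n(\varphi_n(x)-\varphi(x))e_n.
\]
The series converges in $C(\Omega)$, because $\varphi_n(x)\to\varphi(x)$. Each function $f(\cdot)(\omega)$ is a convex combination of $\varphi$ and one $\varphi_n$. Hence $f\in\FF$, $f(0)\le\mathbf 1$ and $f(x)\ge(\|x\|-1)\mathbf 1$.

Let $g\in\FF$ differ from $f$ by at most $1/10$ on $4B$. By convexity, any minimizer of any $g_\mu$ lies in $4B$. On this ball consider $h_n(x)=-g(x)(\omega_n)$. We have $\limsup_nh_n\le-1/4+1/10$. On the other hand, a convex combination of $h_1,\dots,h_k$ is at least $-1/10$ on $A_k$. By Theorem \ref{simons}, there is a probability measure $\mu=\sum_n\lambda_n\delta_{\omega_n}$ such that $g_\mu$ has no minimizer.
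\end{proof}

\end{document}
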